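# An All-or-Nothing Theorem for Semidefinite Formulations of Optimal Power Flow on Lossless Cyclic Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **A semidefinite programming (SDP) relaxation solves the optimal power flow (OPF) problem on radial networks under mild conditions, and much effort has gone into stronger SDPs for networks with cycles. This paper determines the topologies on which that effort can succeed for all data. We consider lossless networks without lower limits on reactive power, and minimize a generation cost plus the total reactive power. The critical cycle size is 3 if lines may have voltage-difference limits, and 4 if they have no limits. If no cycle exceeds the critical size, the standard relaxation is exact. If some cycle does, there are susceptances and limits for which no SDP of any size, with a feasible set independent of the cost, is exact for all convex polynomial costs of degree at most 6. After four suitable radial feeders are attached, the impossibility holds for linear costs. In particular, there is a fixed network with a single cycle, of five buses, on which every level of the moment hierarchy fails for some linear cost. The convex hull of its injection region is not the projection of any spectrahedron.**

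## I. Introduction

The optimal power flow problem seeks the cheapest operating point of a power network that satisfies the physical laws and the operating limits. Powers are quadratic in voltages, so the problem is nonconvex. A central question is which networks allow it to be solved exactly by semidefinite programming.

The SDP relaxation of OPF was proposed in [1], and the authors in [2] found it to be exact on benchmark systems. For radial networks, exactness holds once suitable lower limits on the injections are removed [3], [4], [5]. The survey [6] identifies conditions for meshed AC networks as the missing piece. The authors in [7] prove exactness for lossless networks whose cycles are triangles, in the absence of lower reactive limits. They also introduce the total reactive power as a rank-reducing penalty. Mahboubi and Lavaei [8] study this penalty as an objective. Among other results, they prove exactness for a lossless cycle of size 4 with no reactive limits and no line limits, and they obtain solutions of rank at most 2 for weakly-cyclic networks. When the standard relaxation fails, one can move up the moment hierarchy, whose low levels solve many test cases [9], [10], [11]. The NP-hardness results [12], [13] concern growing networks, and so do not rule out an exact SDP for any given network. Outside power systems, Scheiderer [14] proved that some convex semialgebraic sets have no semidefinite representation, and Fawzi [15] gave an elementary version of his method.

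These results leave open whether the cycle sizes 3 and 4 are limits of one relaxation or of semidefinite programming itself. We prove the latter, for the penalized OPF problem on lossless networks without lower reactive limits. On every topology, either the standard relaxation is always exact, or some instance has no exact SDP formulation at all for convex polynomial costs of degree at most 6. A formulation may have any size and may depend arbitrarily on the network data, but the cost may enter only its objective. The same classification holds for linear costs if radial feeders may be attached to the network. No complexity assumption is used.

The exactness half extends the angle-sum argument of [7], [8]. The main contribution is the converse. We show that a congested cycle of more than the critical size produces a minimum that is degenerate in two directions. Small changes of the costs then reproduce, near that minimum, a nonnegative polynomial that is not a sum of squares. The final contradiction adapts the method of [14], [15].

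Section II formulates the problem. Section III describes the standard relaxation and general SDP formulations. Section IV contains the results and their proofs, and Section V concludes.

## II. Optimal Power Flow

### A. Notations and Definitions

The conjugate transpose is denoted by $(\cdot)^*$, and $\mathbf A\bullet\mathbf B=\operatorname{trace}(\mathbf{AB})$. The *$j$-jet* of a univariate function at a point is the vector of its derivatives of orders $1,\dots,j$ there. Functions converge *smoothly* on a compact box if they converge uniformly with all their derivatives. In estimates, $c$ and $C$ are positive constants that may change from line to line.

**Definition 1.** The *size* of a simple cycle is its number of buses. A *block* is a bridge or a maximal 2-connected subgraph. A *feeder* is a tree joined to one bus of the network by a single line.

### B. Optimal Power Flow

Consider a connected simple graph $G(\mathcal N,\mathcal L)$ whose lines are lossless, with susceptances $b_{lm}>0$. For a voltage vector $V\in\mathbb C^n$, the net injections are

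$$P_k=\sum_{l\sim k}b_{kl}\operatorname{Im}(V_kV_l^*),\qquad Q_k=\sum_{l\sim k}b_{kl}\big(|V_k|^2-\operatorname{Re}(V_kV_l^*)\big).\tag{1}$$

They satisfy

$$\sum_kP_k=0,\qquad \sum_kQ_k=\sum_{(l,m)\in\mathcal L}b_{lm}|V_l-V_m|^2.\tag{2}$$

The penalized OPF problem is

$$\min_V\ \sum_{k\in\mathcal N}f_k(P_k)+\sum_{k\in\mathcal N}Q_k\tag{3a}$$

subject to the bus constraints

$$P_k^{min}\le P_k\le P_k^{max},\qquad Q_k\le Q_k^{max},\qquad V_k^{min}\le|V_k|\le V_k^{max}\tag{3b}$$

and the line limits

$$|V_l-V_m|\le\Delta V_{lm}^{max}.\tag{3c}$$

Any positive penalty weight can be absorbed into the $f_k$. The limits $Q_k^{max}$ and $\Delta V_{lm}^{max}$ may be $+\infty$. The other limits are finite, with $V_k^{min}>0$, and a lower limit may equal the upper one.

An *instance* is a choice of susceptances and limits for which (3) is feasible. We write $\mathcal F_d$ for the set of objectives (3a) in which each $f_k$ is a polynomial of degree at most $d$ that is convex and nondecreasing on $[P_k^{min},P_k^{max}]$.

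**Definition 2.** We study two models. In the model *with line limits*, (3c) is allowed and the *critical size* is 3. In the model *without line limits*, (3c) is absent and the critical size is 4.

## III. Convex Relaxation

After the magnitudes are squared, all constraints are linear in $VV^*$. The *standard relaxation* replaces $VV^*$ by a Hermitian matrix $\mathbf W\succeq0$. It is *exact* if it has an optimal solution of rank 1. To cover every possible strengthening, we use a notion from the theory of extended formulations [16].

**Definition 3.** Let $\mathcal F$ be a family of continuous functions on a compact set $\mathcal X$. An *SDP formulation* consists of

i) an affine section $\mathcal S$ of the cone of real positive semidefinite matrices of some size $N$;

ii) a matrix $\mathbf X(v)\in\mathcal S$ for each $v\in\mathcal X$;

iii) an affine function $\Lambda_F$ for each $F\in\mathcal F$, such that $\Lambda_F(\mathbf X(v))=F(v)$ for all $v\in\mathcal X$.

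It is *exact* if $\inf_{\mathcal S}\Lambda_F=\min_{\mathcal X}F$ for every $F\in\mathcal F$.

For OPF, $\mathcal X$ is the feasible set of an instance. No regularity or computability of $\mathbf X(\cdot)$ or $F\mapsto\Lambda_F$ is required. The definition includes linear and second-order cone relaxations, with any finite number of auxiliary variables and valid inequalities. It also includes every level of the real or complex moment hierarchy that can express the objectives.

We record two facts. First, if the standard relaxation is exact for all objectives in $\mathcal F_d$, then $\mathcal F_d$ has an exact formulation. For each bus, adjoin a vector that has first entry $P_k(\mathbf W)$ and lies in the convex hull of $\{(p,\dots,p^d):P_k^{min}\le p\le P_k^{max}\}$. This hull is semidefinite representable [17]. The objective becomes affine, and by Jensen's inequality its optimal value does not change.

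Second, an exact formulation gives matrices $\mathbf A_F\succeq0$ with

$$F(v)-\min_{\mathcal X}F=\mathbf A_F\bullet\mathbf X(v)\qquad\forall F\in\mathcal F,\ v\in\mathcal X.\tag{4}$$

To see this, pass to the smallest face of the cone that contains $\mathcal S$. Slater's condition holds there, and $\mathbf A_F$ is an optimal dual matrix. This is the factorization of [18].

## IV. Convex Relaxation for Cyclic Networks

### A. Short Cycles

**Theorem 1.** *Suppose that no cycle of $G$ exceeds the critical size. For every $\mathbf W$ feasible for the standard relaxation of (3), there is a feasible $V$ with $P_k(V)=P_k(\mathbf W)$ and $Q_k(V)\le Q_k(\mathbf W)$ for all $k$. Hence the relaxation is exact for all continuous costs $f_k$.*

*Proof:* Given $\mathbf W\succeq0$ with positive diagonal, we find $V$ such that $VV^*$ has the same diagonal, the same active injections and no larger reactive injections. In the model with line limits, it will also have no larger line quantities $W_{ll}+W_{mm}-2\operatorname{Re}W_{lm}$. Injections add over blocks, and voltage vectors on different blocks can be rotated to agree at the cut vertices. We may therefore assume that $G$ is a block. By compactness, we may also assume that $\mathbf W\succ0$.

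Minimize $\sum_kQ_k(\mathbf X)$ over all $\mathbf X\succeq0$ that satisfy the required equalities and inequalities. These constraints are affine and hold at $\mathbf W\succ0$, so optimal multipliers exist. The dual matrix $\mathbf A\succeq0$ satisfies $\mathbf A\mathbf X^{opt}=0$. Its off-diagonal entries vanish off the lines, and on the lines they are

$$A_{lm}=-\tfrac12b_{lm}(z_l+z_m^*)-\psi_{lm},\qquad z_k=\lambda_k-\mathbf i\nu_k,\quad\lambda_k\ge1,\quad\psi_{lm}\ge0.$$

Here $\psi=0$ in the model without line limits. It suffices to show that $\operatorname{rank}\mathbf A\ge n-1$.

Let $\alpha_{lm}=\measuredangle(-A_{lm})\in(-\pi/2,\pi/2)$. This angle has the sign of $\nu_m-\nu_l$. The angles around a triangle thus cannot all have the same strict sign, and their sum lies in $(-\pi,\pi)$.

If $\psi=0$, extend the definition $\alpha_{lm}=\measuredangle(z_l+z_m^*)$ to all pairs of buses. Expansion gives

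$$\operatorname{Re}\big[(z_1+z_2^*)(z_2+z_3^*)(z_3+z_1^*)\big]=\prod_{\rm cyc}(\lambda_1+\lambda_2)+\sum_{\rm cyc}\lambda_1(\nu_2-\nu_3)^2>0.\tag{5}$$

So the angle sum around any three buses lies in $(-\pi/2,\pi/2)$. Splitting a 4-cycle along a diagonal shows that its angle sum lies in $(-\pi,\pi)$. In both models, then, every cycle has angle sum in $(-\pi,\pi)$.

A block with no cycle of size 5 or more is either $K_4$ or a *book*: it has two buses $a,e$ such that every other bus has exactly the neighbors $a,e$. This is immediate for at most four buses. A larger block contains a 4-cycle $a,k,e,l$, and each further bus lies on an outside path joining two buses of this cycle. To avoid a longer cycle, the path must have two lines and join opposite buses, say $a$ and $e$. A longer cycle then results from any line or outside path between $k$ and $l$. It also results from any line joining a further bus to $k$, to $l$ or to another further bus. So the block is a book.

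For a book, eliminate all buses other than $a,e$. Their diagonal entries are positive because $\mathbf A\succeq0$ has no zero row. The Schur complement has the off-diagonal entry

$$A_{ae}-\sum_{k\ne a,e}A_{ak}A_{ke}/A_{kk}.$$

Its negative is a sum of nonzero numbers with angles $\alpha_{ak}+\alpha_{ke}$, together with $\alpha_{ae}$ if $(a,e)$ is a line. Any two of these angles differ by a cycle sum, hence by less than $\pi$. The entry is therefore nonzero, and $\operatorname{rank}\mathbf A\ge n-1$.

For $K_4$, scale $\mathbf A$ to unit diagonal and suppose that its rank is at most 2. Each principal $3\times3$ minor vanishes, so (5) gives

$$|A_{12}|^2+|A_{23}|^2+|A_{31}|^2=1+2\operatorname{Re}(A_{12}A_{23}A_{31})<1,$$

and likewise for the other three triples. Summing yields $\operatorname{trace}\mathbf A^2<8$. This is impossible for a Hermitian matrix with trace 4 and rank at most 2. ■

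The case of triangles is due to [7]. The case of a single 4-cycle, with a purely reactive objective and no reactive limits, is Theorem 3 of [8].

### B. A Local Obstruction

For $u=(u_1,u_2)\in\mathbb R^2$, give the monomial $u_1^iu_2^j$ the *weight* $2i+3j$, and put

$$\epsilon\circ u=(\epsilon^2u_1,\epsilon^3u_2),\qquad[u]=|u_1|^{1/2}+|u_2|^{1/3}.$$

These weights will allow four generators to control every monomial of weight below 12.

Call a form $T=t_1u_1^6+t_2u_1^3u_2^2+t_3u_2^4$ *obstructing* if it is positive away from 0 and some polynomial $q=T+(\text{terms of lower weight})$ has minimum 0 and is not a sum of squares.

**Lemma 1.** *For every $t_3>0$, there is a form $T$ with this coefficient such that $T$ and all nearby forms are obstructing.*

*Proof:* Stengle's polynomial $q_0=u_1^3+(u_2^2-u_1^3-u_1)^2$ is nonnegative and is not a sum of squares [19]. The sums of squares of degree at most 6 form a closed cone [17]. For small $\kappa>0$, the polynomial $q_0+\kappa(u_1^6+u_2^4)$ is thus nonnegative, is not a sum of squares, and has a positive definite part of weight 12. These properties survive small changes of that part. They also survive subtraction of the minimum and multiplication by a positive constant. ■

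Given an obstructing $T$ and its polynomial $q$, let $\mathcal Q$ be the family

$$q_{a,\sigma}(u)=\sigma^{12}q\big(\sigma^{-1}\circ(u-a)\big),\qquad a\in[0,1]^2,\quad0<\sigma\le1.$$

Its members have minimum 0, weight-12 part $T$ and uniformly bounded coefficients. The next lemma is a weighted form of the argument in [14], [15].

**Lemma 2.** *Let $E$ be dense in $[0,1]^2$. There are no positive semidefinite matrices $\mathbf A(r)$ and $\mathbf B(u)$ of a fixed size with $r(u)=\mathbf A(r)\bullet\mathbf B(u)$ for all $r\in\mathcal Q$ and $u\in E$.*

*Proof:* Suppose that they exist. The pairs $(r,\mathbf A(r))$ span a finite-dimensional space. Hence

$$\{(u,\mathbf B):u\in[0,1]^2,\ \mathbf B\succeq0,\ r(u)=\mathbf A(r)\bullet\mathbf B\ \ \forall r\in\mathcal Q\}$$

is defined by finitely many of these equations, and is semialgebraic. Its projection contains $E$, so it contains an open set. On that set we may choose $\mathbf B(u)$ semialgebraically. Semialgebraic functions are analytic on a dense open set [20], so the entries of $\mathbf B(u)^{1/2}$ are analytic near some point $a$. Let $U$ be the span of their germs at $a$. Every $r=\|\mathbf A(r)^{1/2}\mathbf B^{1/2}\|_F^2$ is a sum of squares of elements of $U$.

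Choose a basis $(e_i)$ of $U$ adapted to the filtration by weighted order of vanishing at $a$. The lowest-weight Taylor parts $\bar e_i$, of weights $w_i$, are then linearly independent polynomials. As $\sigma\to0$, the functions $e_i^\sigma(u)=\sigma^{-w_i}e_i(a+\sigma\circ u)$ converge to $\bar e_i$ uniformly on the unit square. The representation of $q_{a,\sigma}$ gives, on that square,

$$q(u)=e^\sigma(u)^T\mathbf M_\sigma e^\sigma(u),\qquad\mathbf M_\sigma\succeq0.$$

Integrate over the square. The Gram matrix of the $e_i^\sigma$ has a positive definite limit, so $\mathbf M_\sigma$ stays bounded. A limit point gives $q=\bar e^T\mathbf M\bar e$ with $\mathbf M\succeq0$. Thus $q$ is a sum of squares, which is a contradiction. ■

**Definition 4.** Let $\mathcal X\subset\mathbb R^2\times\mathbb R^3$ be compact and contain $(u,0)$ for all small $u$. Let $F,p_1,\dots,p_4$ be continuous on $\mathcal X$, with each $p_k$ smooth near 0. They have an *obstructing minimum* if the following conditions hold.

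(O1) The origin is the only minimizer of $F$ on $\mathcal X$.

(O2) For some obstructing $T$ and all $(u,\zeta)\in\mathcal X$ near 0,

$$F(u,0)-F(0)=T(u)+O([u]^{13}),\qquad F(u,\zeta)-F(0)\ge T(u)+c|\zeta|^2-C[u]^{13}.$$

(O3) The linear part of $p_k(u,0)$ is $\ell_k=a_k(u_1+\gamma_ku_2)$, where $a_k\ne0$ and $\gamma_1,\dots,\gamma_4$ are distinct.

By the Vandermonde determinant, (O3) has the following consequence.

(V) In a linear combination of $\ell_1^d,\dots,\ell_4^d$, the coefficients of $u_1^{d-j}u_2^j$ for $j\le\min(d,3)$ can be prescribed freely.

Note that every monomial $u_1^iu_2^j$ of weight below 12 has $j\le3$ and $i+j\le5$.

**Lemma 3.** *Suppose that $F,p_1,\dots,p_4$ have an obstructing minimum. Let $H_k$ be a finite-dimensional space of smooth univariate functions whose 5-jets at $p_k(0)$ fill $\mathbb R^5$. Then the family $F+\sum_kh_k(p_k)$, with $h_k$ in any neighborhood of 0 in $H_k$, has no exact SDP formulation.*

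*Proof:* Additive constants do not affect (4). We may therefore add constants to the objectives, and assume that $F(0)=0$ and $h_k(p_k(0))=0$.

Take a nonconstant monomial $u_1^iu_2^j$ of weight below 12. Apply (V) successively in the degrees $i+j,\dots,5$. This gives a function $h_{ij}$ of the form $\sum_kh_k(p_k)$, in which each $h_k$ vanishes to order at least $i+j$, such that

$$h_{ij}(u,0)=u_1^iu_2^j+O([u]^{12}).$$

Since $|u|\le C[u]^2$ near 0, the order of vanishing also gives

$$|h_{ij}(u,\zeta)-h_{ij}(u,0)|\le C\big(|\zeta|\,[u]^{2(i+j-1)}+|\zeta|^2\big).$$

Put $h_{00}=1$. For $r=T+\sum r_{ij}u_1^iu_2^j\in\mathcal Q$, define

$$F_{r,\epsilon}=F+\sum_{2i+3j<12}\epsilon^{12-2i-3j}r_{ij}h_{ij}.$$

For small $\epsilon$, all these objectives belong to the family. Let $\rho=\epsilon+[u]\le1$. Then $\epsilon^{12-2i-3j}[u]^{2(i+j-1)}\le\rho^{10-j}\le\rho^7$. Near the origin, uniformly in $r$, we obtain

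$$F_{r,\epsilon}(u,0)=\epsilon^{12}r(\epsilon^{-1}\circ u)+O(\rho^{13}),\tag{6}$$

$$\begin{aligned}F_{r,\epsilon}(u,\zeta)&\ge\epsilon^{12}r(\epsilon^{-1}\circ u)+(c-C\epsilon)|\zeta|^2-C\rho^7|\zeta|-C\rho^{13}\\&\ge\epsilon^{12}r(\epsilon^{-1}\circ u)-C\rho^{13}.\end{aligned}\tag{7}$$

Uniformly on $\mathcal Q$, we have $r(u)\ge\max(0,c[u]^{12}-C)$. The right side of (7) is thus at least $-C\epsilon^{13}$ on a fixed small neighborhood of 0. Outside that neighborhood, $F_{r,\epsilon}>0$ for small $\epsilon$ by (O1). Evaluating (6) at $\epsilon\circ u$, where $u$ is a zero of $r$, now shows that $\min F_{r,\epsilon}=O(\epsilon^{13})$. Therefore

$$S_\epsilon(r,u):=\epsilon^{-12}\big(F_{r,\epsilon}(\epsilon\circ u,0)-\min F_{r,\epsilon}\big)\longrightarrow r(u)\tag{8}$$

uniformly on $\mathcal Q\times[0,1]^2$.

If an exact formulation of size $N$ exists, (4) factors each $S_\epsilon$ as $\mathbf A_\epsilon(r)\bullet\mathbf B_\epsilon(u)$ with positive semidefinite matrices of size $N$. We rescale the factors, in the spirit of [21]. Take finite sets $E_1\subset E_2\subset\cdots$ whose union $E$ is dense in the square, and let $\epsilon=1/m$. Compress both factors to the joint range of the $\mathbf B_\epsilon(u)$ with $u\in E_m$. Choose a matrix of largest determinant in the convex hull of these matrices. Apply a congruence that turns it into the identity, and apply the inverse congruence to the other factor.

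First-order optimality of the determinant gives $\operatorname{trace}\mathbf B_\epsilon(u)\le N$ on $E_m$. Since the identity lies in the convex hull, $\operatorname{trace}\mathbf A_\epsilon(r)\le\sup S_\epsilon\le C$. Pad the matrices with zeros and take limits along a free ultrafilter on the indices $m$. By (8), the limits contradict Lemma 2. ■

### C. Long Cycles

The following functions will arise as a limit of any congested cycle that exceeds the critical size. Let

$$x=u_2-2u_1,\qquad y=u_1,\qquad\omega=2(y\zeta_1-x\zeta_2),$$

and define

$$R=2\zeta_1^2+6\zeta_2^2,\quad p_1=-x-y,\quad p_2=x+3y+\omega,\quad p_3=x-3y-\omega,\quad p_4=-x+y.\tag{9}$$

The linear parts of the $p_k$ are $u_1-u_2$, $u_1+u_2$, $-5u_1+u_2$ and $3u_1-u_2$. They satisfy (O3).

**Lemma 4.** *There are polynomials $\phi_1,\dots,\phi_4$ of degree at most 6, with $(\phi_k'(0))_k=(18,6,-6,-18)$ and $\phi_k''(0)>0$, and arbitrarily small boxes $\Omega\subset\mathbb R^4$ around 0 with the following property. Let $\tilde R,\tilde p_k$ be sufficiently close to (9) in the sense of smooth convergence on $\Omega$. Then there are polynomials $\tilde\phi_k$ of degree at most 6, a smooth map $\hat\zeta(u)$ and an obstructing form $\tilde T$ such that $\tilde F=\tilde R+\sum_k\tilde\phi_k(\tilde p_k)$ and $\tilde g(u)=\tilde F(u,\hat\zeta(u))$ satisfy*

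$$\tilde F(u,\zeta)\ge\tilde g(u)+c|\zeta-\hat\zeta(u)|^2,\qquad\tilde g(u)-\tilde g(0)=\tilde T(u)+O([u]^{13})\ge c[u]^{12}\tag{10}$$

*on $\Omega$. The linear parts of $\tilde p_k(u,\hat\zeta(u))$ satisfy (O3). As the data tend to (9), $\tilde\phi_k\to\phi_k$ and $\hat\zeta(0)\to0$.*

*Proof:* Start with

$$\phi_1=18p+9p^2,\quad\phi_2=6p+3p^2+8p^3,\quad\phi_3=-6p+3p^2-8p^3,\quad\phi_4=-18p+9p^2.$$

Put $s=x^2+3y^2$ and $D=12+36y+48(x^2+9y^2)$. Direct expansion gives

$$R+\sum_k\phi_k(p_k)=R+24s+144ys+D\omega+(6+144y)\omega^2+16\omega^3.$$

At $u=0$ this function equals $R$. For small $u$, it is therefore strongly convex in $\zeta$ on a given box around 0, with a smooth interior minimizer. Let $g(u)$ be the minimum value.

The minimizer of $R+D\omega$ is $\zeta=D(-y/2,x/6)$. There $R+D\omega=-D^2s/6$ and $\omega=-4s+O(|u|^3)$. The remaining terms move the minimizer by $O(|u|^3)$. Hence

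$$\begin{aligned}g&=24s+144ys-\tfrac16D^2s+96s^2+O(|u|^5)\\&=-96x^4-1944x^2y^2-4968y^4+O(|u|^5).\end{aligned}\tag{11}$$

For a quartic form $\sum q_{ij}x^iy^j$, let $I=9q_{40}-\frac53q_{22}+q_{04}$. Then $I((x+ty)^4)=(t^2-1)(t^2-9)$, so $\ell_1^4,\dots,\ell_4^4$ span the kernel of $I$. The quartic in (11) has $I=-2592$, and $u_2^4=(x+2y)^4$ has $I=-15$. That quartic therefore equals $\frac{864}{5}u_2^4$ plus a combination of the $\ell_k^4$.

By the envelope theorem, the derivative of $g$ with respect to the coefficient of $p^d$ in $\phi_k$ is

$$\ell_k^d+O(|u|^{d+1}).\tag{12}$$

This holds for all values of the coefficients, since the minimizer in $\zeta$ is 0 at $u=0$. We can thus choose quartic coefficients that reduce the quartic part of $g$ to $\frac{864}5u_2^4$. Take $T$ from Lemma 1 with $t_3=864/5$. By (V), the quintic coefficients can make the terms $u_1^5$, $u_1^4u_2$ and $u_1^3u_2^2$ of $g$ agree with $T$. The sextic coefficients can do the same for $u_1^6$. This defines the $\phi_k$, and now $g=T+O([u]^{13})$.

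Consider the map from the coefficients of the $\phi_k$ to the Taylor coefficients of $g$ at the nonconstant monomials of weight below 12. It vanishes at our choice. By (12) and (V), its derivative is block triangular and surjective. The map and its derivative depend continuously on the data $\tilde R,\tilde p_k$. The implicit function theorem therefore gives nearby $\tilde\phi_k$ for which the same Taylor coefficients of $\tilde g$ vanish, where $\hat\zeta(u)$ is the minimizer of $\tilde F$ in $\zeta$.

The weight-12 part $\tilde T$ is close to $T$, so it is obstructing. The strong convexity constant and the Taylor remainders are uniform for data near (9). Hence (10) holds on a small box chosen in advance. Condition (O3) is open, so it persists as well. ■

**Theorem 2.** *Suppose that $G$ has a cycle that exceeds the critical size. Then some instance of (3) on $G$ has no exact SDP formulation for $\mathcal F_6$. The instance can be chosen so that all feasible voltage vectors are, up to rotation, arbitrarily close to $(1,\dots,1)$.*

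*Proof:* Number the buses of the cycle $1,\dots,L$. We use four small parameters, chosen in the order $\eta,\tau,\mu,\delta$, each small relative to those before it. The instance is as follows.

- The lines of the cycle have susceptance 1. All other lines have susceptance $\delta$.
- We require $|P_k|\le\mu\eta$ for $k\le4$, and $P_k=0$ elsewhere.
- We require $|V_2|,|V_3|\in[1-\eta,1+\eta]$, and $|V_k|=1$ elsewhere.
- We require $Q_k\le\eta$ on the cycle, and $Q_k\le\delta\eta$ off it.
- There is one *bottleneck*. With line limits, it is $|V_L-V_1|\le2\sin(\mu\tau/2)$. Without line limits, $L\ge5$ and it is $Q_L\le2(1-\cos\mu\tau)$.

*Coordinates.* Normalize $V_1=1$. By (2), the voltage differences along the cycle are $O(\sqrt\eta)$. At a bus $k$ off the cycle,

$$Q_k/\delta=\tfrac12\sum_{l\sim k}\big(|V_k-V_l|^2+1-|V_l|^2\big)\le\eta,$$

so the same bound holds on its lines. Every feasible $V$ is thus within $O(\sqrt\eta)$ of the flat profile, uniformly in $\delta$.

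Consider the equations $P_k=0$ for $k\ge5$, with those off the cycle divided by $\delta$. Treat as unknowns the angles of all buses other than $1,2,3,L$. At the flat profile with $\delta=0$, the Jacobian is block triangular. One diagonal block is a triangular recurrence along the path $L,\dots,4$. The other is the Laplacian of the off-cycle buses, grounded at the cycle. Both are invertible. Near the flat profile, $V$ is therefore a smooth function of $\delta$ and of

$$V_2=1+\zeta_1+\zeta_2+\mathbf i\mu(x+y),\qquad V_3=1+\zeta_1-\zeta_2+\mathbf i\mu(x-y),\qquad V_L=e^{\mathbf i\mu t}.$$

For $\delta=0$, all lines of the path $4,\dots,L,1$ have the same angle, so $V_4=e^{\mathbf i(L-3)\mu t}$.

*The limit.* Let $\delta\to0$ and then $\mu\to0$. Put $\beta=(L-3)(1+\zeta_1-\zeta_2)$. Equations (1) and (2) give the smooth limits

$$\sum_kQ_k\to R,\qquad\mu^{-1}(P_1,P_2,P_3,P_4)\to(p_1-t,\ p_2,\ p_3-\beta t,\ p_4+\beta t+t).\tag{13}$$

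With the costs $\phi_k$, the derivative of the limiting objective in $t$ at the origin is

$$-18+6(L-3)-18(L-2)=-12L<0.$$

Before choosing $\eta$, fix a box $\Omega$ from Lemma 4 so small that the coordinates are valid and this derivative stays below $-2$ on $\Omega$ for small $|t|$.

The bottleneck forces $|t|\le2\tau$. On $\Omega$ it has the form $t^-(u,\zeta)\le t\le t^+(u,\zeta)$, where $t^\pm\to\pm\tau$ smoothly as $\delta\to0$. This is immediate for the line limit. For the reactive limit, it follows from $Q_L=2(1-\cos\mu t)+O(\delta)$, which holds with all derivatives. The limits on $P_1$ and $P_4$ then give $x,y=O(\eta)$. For small $\eta$, every feasible point consequently has $(u,\zeta)\in\Omega$.

*The minimum.* Let $\tilde R$ and $\tilde p_k$ be the restrictions of $\sum Q_k$ and $P_k/\mu$ to $t=t^+$. By (13), Lemma 4 applies once $\tau,\mu,\delta$ are small. Put

$$F=\sum_kQ_k+\sum_{k\le4}\tilde\phi_k(P_k/\mu).$$

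Then $\partial F/\partial t\le-1$, so on the whole feasible set

$$F\ge\tilde g(u)+c|\zeta-\hat\zeta(u)|^2+(t^+-t).\tag{14}$$

The point $u=0$, $\zeta=\hat\zeta(0)$, $t=t^+$ tends to the origin as $\tau,\mu,\delta$ decrease with $\eta$ fixed. It thus satisfies strictly all limits other than the bottleneck and the prescribed equalities. Hence the nearby points with $\zeta=\hat\zeta(u)$ and $t=t^+$ are feasible. By (10) and (14), the functions $F$ and $P_k/\mu$ have an obstructing minimum in the coordinates $(u,\ \zeta-\hat\zeta(u),\ t^+-t)$.

Finally, set $f_k(P)=\tilde\phi_k(P/\mu)+MP$ for $k\le4$. By (2), the terms $MP$ do not change $F$. For small $\eta$ and large $M$, both $f_k'$ and $f_k''$ are positive on $[-\mu\eta,\mu\eta]$. All small perturbations by polynomials of degree at most 5 therefore remain in $\mathcal F_6$. Lemma 3 completes the proof. ■

### D. Linear Costs

We now replace the four polynomial costs by feeders with linear costs. Let $\chi(w)=1-\sqrt{1-w^2}$. A line of susceptance $b$ between buses of unit magnitude, carrying the active power $w$ at an acute angle, adds $b\chi(w/b)$ to the reactive injection at each end.

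A *star* consists of a hub with a fixed injection and finitely many generator leaves with linear costs, all of unit voltage magnitude. Let $\Psi(w)$ be the least generation cost plus reactive loss at which the hub exports $w$.

**Lemma 5.** *Let $\phi$ be smooth with $\phi''(0)>0$. There is a neighborhood of the 6-jet of $\phi$ at 0 such that, for all small $\mu>0$, each jet in this neighborhood is the 6-jet at 0 of $\hat\Psi(p)=\Psi(\mu p)$ for some star.*

*Proof:* A leaf with susceptance $b_j$ and price $\nu_j$ delivers $w$ at the cost $\nu_jw+2b_j\chi(w/b_j)$. The convex conjugate of this cost is $b_j\big(\sqrt{4+(\nu-\nu_j)^2}-2\big)$. Conjugates add under optimal sharing. The conjugate $\Gamma$ of $\hat\Psi$ thus satisfies

$$\Gamma''(v)=\sum_j\frac{2b_j}{\mu}K_\mu(v-\mu\nu_j),\qquad K_\mu(v)=\frac{2\mu^2}{(4\mu^2+v^2)^{3/2}}.\tag{15}$$

The functions $\Gamma'$ and $\hat\Psi'$ are inverse to each other. Prescribing the 6-jet of $\hat\Psi$ at 0 therefore amounts to prescribing a point $v_0$, the value $\Gamma'(v_0)=0$, and the vector $J=(\Gamma''(v_0),\dots,\Gamma^{(6)}(v_0))$. The vector $J$ depends continuously on the jet and has a positive first entry. A common shift of the prices adjusts $v_0$, and the injection at the hub adjusts $\Gamma'(v_0)$. It remains to realize $J$, with $v_0=0$.

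Enclose the vector $J$ belonging to $\phi$ in the interior of a simplex whose vertices have positive first entries. Each vertex is the vector of derivatives of orders $0,\dots,4$ at 0 of a nonnegative smooth function with compact support. The kernels $K_\mu$ form an approximate identity, so convolution with $K_\mu$ changes these vectors arbitrarily little for small $\mu$. Riemann sums for the convolutions have the form (15). They give a nearby simplex, which contains a fixed neighborhood of $J$. Convex combinations of sums (15) again have the form (15). ■

The optimal outputs of the leaves depend continuously on $w$. They do not change when all leaf prices are shifted by the same amount.

**Theorem 3.** *Suppose that $G$ has a cycle that exceeds the critical size. Then four feeders can be attached to $G$ so that some instance of (3) on the resulting network has no exact SDP formulation for the linear costs $\mathcal F_1$.*

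*Proof:* We modify the instance of Theorem 2. All new buses have unit magnitude, and they have no reactive limit unless one is stated. On a feeder line, replacing an obtuse angle by the acute angle with the same sine preserves the flows and lowers the reactive injections. Only acute angles need to be considered.

*Connecting lines.* For each $k\le4$, set the injection at bus $k$ to zero and join it to a new bus $n_0$ by a line of susceptance $\mu$. The power $\mu p_k$ that bus $k$ sends into $G$ now arrives over this line. The line adds

$$\mu\Big(|V_k|^2+1-2\sqrt{|V_k|^2-p_k^2}\Big)$$

to the objective, and $O(\mu)$ to $Q_k$. These terms tend to zero smoothly. The proof of Theorem 2 therefore applies with them included, on the set where $|p_k|\le\eta$. It gives an objective $F$, with costs $\tilde\phi_k(p_k)$, that has an obstructing minimum at some values $p_k=p_k^0$. The 6-jet of $\tilde\phi_k$ at $p_k^0$ can be made arbitrarily close to that of $\phi_k$ at 0.

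*The feeders.* Fix $k$, and give $n_0$ the injection $\mu p_k^0$. Continue with a path $n_0,n_1,\dots,n_5$ of lines of susceptance 1. Let $w_i$ be the flow from $n_{i+1}$ to $n_i$, so that $w_0=\mu(p_k-p_k^0)$. Put $\nu=\tilde\phi_k'(p_k^0)/\mu$ and $d=1/\sqrt2$.

Bus $n_5$ is the hub of a star with $\Psi'(0)=\nu$, chosen below. Each $n_i$ with $1\le i\le4$ has a load $d$ and is joined to a side generator of price $\nu-3$ by a line of susceptance 1. That generator produces $\xi_i=d+w_{i-1}-w_i$. At $n_i$ we impose the reactive limit

$$\chi(w_{i-1})+\chi(w_i)+\chi(\xi_i)\le\chi(d).$$

Since $\chi'(d)=1$, for small flows this limit reads

$$w_i\ge\Theta(w_{i-1}),\qquad\Theta(w)=w+w^2+O(w^3),\tag{16}$$

where $\Theta$ is a fixed analytic function.

Use $w_0$ and the four slacks in (16) as coordinates. At the origin, the derivative of the feeder's generation cost plus reactive loss in each slack is $\nu-(\nu-3)-2\chi'(d)=1$. For small flows and all nearby prices, this cost is therefore least when $w_i=\Theta^i(w_0)$, the $i$th iterate. Up to a constant, its value at the stated prices is then

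$$\psi(w_0)=\Psi(\Theta^4(w_0))+\nu\big(w_0-\Theta^4(w_0)\big)+\psi_0(w_0),\tag{17}$$

where $\psi_0(w)=O(w^2)$ is a fixed analytic function.

*Matching the costs.* We want $\psi(\mu p)$ and $\tilde\phi_k(p_k^0+p)$ to have the same 6-jet at $p=0$. The 6-jet of $\Theta^4(\mu p)/\mu-p$ is $O(\mu)$, as are those of the last two terms of (17) at $w_0=\mu p$. The required 6-jet of $\Psi(\mu p)$ is thus within $O(\mu)$ of that of $\tilde\phi_k$, and has the same first derivative. Lemma 5 provides the star.

Let $F'$ be $F$ with each $\tilde\phi_k(p_k)$ replaced by the corresponding $\psi(w_0)$. Up to a constant,

$$F'-F=O\big(\max_k|p_k-p_k^0|^7\big).$$

In the coordinates of Definition 4, this is $O([u]^{14}+|\zeta|^7)$. So (O2) holds for $F'$, and the origin is its only minimizer in some neighborhood. Outside that neighborhood, $F-F(0)$ has a positive lower bound. Hence $F'$ has an obstructing minimum on the set $\mathcal X$ obtained by requiring $|p_k-p_k^0|\le\epsilon_1$, for small $\epsilon_1$.

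*Varying the prices.* Vary the four side prices, and shift all prices in the star by a common amount. Modulo constants, this adds to $\psi$ an arbitrary small element of

$$H=\operatorname{span}\{w,\Theta(w),\dots,\Theta^4(w)\}.$$

The operator $h\mapsto h(\Theta(\cdot))-h$ sends $w^j$ to $jw^{j+1}+O(w^{j+2})$. Applying it repeatedly to $w$ shows that $H$ contains functions with leading terms $w,w^2,\dots,w^5$. The 5-jets of $H$ thus fill $\mathbb R^5$.

*Conclusion.* Confine each generator to a short interval centered at its output for $w_0=\dots=w_4=0$. This makes all $w_i$ small. Each feasible point then restricts to a point of $\mathcal X$, and its cost is at least the corresponding perturbation of $F'$.

On a smaller set $\mathcal X'$, given by $|p_k-p_k^0|\le\epsilon_2$, this bound is attained by a feasible point that does not depend on the price perturbation. By (O1), all sufficiently small perturbations of $F'$ attain their minimum over $\mathcal X$ in $\mathcal X'$. An exact formulation of the OPF instance would therefore give one for these perturbations on $\mathcal X'$, contradicting Lemma 3.

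Finally, adding a large constant to all generator prices makes them positive. By (2), this changes the objective only by a constant. ■

### E. Classification

**Theorem 4.** *Consider the lossless problem (3), in either model of Definition 2. For a connected graph $G$, the following statements are equivalent:*

*a) No cycle of $G$ exceeds the critical size.*

*b) The standard relaxation is exact for every instance on $G$ and all continuous costs.*

*c) Every instance on $G$ has an exact SDP formulation for $\mathcal F_6$.*

*d) Every instance on every network obtained by attaching feeders to $G$ has an exact SDP formulation for $\mathcal F_1$.*

*Proof:* Theorem 1 and the first fact of Section III give a) ⇒ b) ⇒ c). They also give a) ⇒ d), because feeders create no cycles. Theorems 2 and 3 give c) ⇒ a) and d) ⇒ a). ■

**Corollary 1.** *There is an instance of (3) without line limits, on a network whose only cycle has size 5, with the following properties. Every level of the moment hierarchy is inexact for some objective in $\mathcal F_1$. Neither the convex hull of the feasible injections $(P,Q)$ nor that of the feasible matrices $VV^*$ is the projection of a spectrahedron. With one line limit, the same holds for a cycle of size 4.*

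*Proof:* Apply Theorem 3 to a cycle. Each level of the hierarchy is an SDP formulation. The objectives in $\mathcal F_1$ are affine in $(P,Q)$ and in $VV^*$, so a semidefinite representation of either hull would be an exact formulation. ■

Corollary 1 is consistent with the generic finite convergence of the moment hierarchy [22], where the level may depend on the cost. It shows that the required level has no bound in terms of the network data alone. Yet opening any line of the cycle leaves a tree, on which the first level is exact for every instance of (3).

## V. Conclusions

For lossless OPF with a reactive power penalty and no lower reactive limits, the cycle sizes 3 and 4 found in [7], [8] mark the boundary of exact semidefinite programming. Up to the critical size, the standard relaxation is always exact. One longer cycle permits data that defeat every SDP formulation, for convex costs of degree at most 6 on the network itself and for linear costs once feeders are added.

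These are worst-case statements about exactness. They do not concern typical data, and they give no explicit lower bound on the relaxation gap. The feeders of Theorem 3 may contain heavily loaded lines, and we have not bounded their size. It remains open which graphs admit exact formulations for linear or quadratic costs when no feeders may be added.
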